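\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\C}{\mathscr{C}}
\newcommand{\Cn}{\widetilde{\mathscr{C}}}
\newcommand{\K}{\mathscr{K}}
\newcommand{\Kb}{\overline{\mathscr{K}}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{On the ground state energy of the spherical\\ mixed even vector $p$-spin model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the Auffinger--Zhou formula for the ground state energy of the spherical mixed even $p$-spin model with vector spins. It covers every self-overlap constraint $Q$, singular ones included. Like the original proof, it starts from Ko's positive temperature formula. It then compares the two functionals by explicit substitutions, with no use of minimizers or critical point equations. When $Q$ and $\xi'(Q)+\vec h\vec h^T$ are positive definite, we also prove that rescaled positive temperature minimizers converge along subsequences to zero temperature minimizers. The original theorem further asserts that the derivatives of the minimizing paths converge uniformly. We show by an example that this is false, and prove weak convergence in its place.
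\end{abstract}

\section{The vector spherical model and its free energy}

The free energy of a spherical spin glass is the value of an explicit variational problem. It was found by Crisanti and Sommers \cite{CrS} and established by Talagrand \cite{T} and W.-K. Chen \cite{WKC}. Chen and Sen \cite{CS} and Jagannath and Tobasco \cite{JT} took its zero temperature limit and obtained a formula for the maximum of the Hamiltonian.

For several copies of the model with prescribed mutual overlaps, the order parameter includes a monotone path of matrices. Panchenko and Talagrand \cite{PT} bounded the free energy of this system from above. Ko proved the matching bound \cite{Ko1} and put the answer in Crisanti--Sommers form \cite{Ko2}. More recently, H.-B. Chen \cite{HBC} computed the free energy for non-convex vector interactions, and Chen, Issa and Mourrat \cite{CIM} proved uniqueness of the positive temperature order parameter in multi-species models.

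The ground state formula for the constrained copies is due to Auffinger and Zhou \cite[Theorem 6]{AZ}, and theirs is the only proof we know of. It follows the minimizers as the temperature goes to zero. For this it relates them to the law of the overlap, bounds them by Gaussian integration by parts, and uses the critical point equations of both the Parisi and the Crisanti--Sommers functionals to show that the limit is nondegenerate.

The proof below needs none of these steps. We turn an arbitrary trial point of either variational problem into a trial point of the other with almost no increase in value. Two devices make this short. We let the constraint move slightly, transporting paths by congruences $\Phi\mapsto A\Phi A^T$, and we absorb the singular logarithmic term with the tangent line bound for the logarithm. The result is stated in Section \ref{sec:statement}, and the formula is proved in Section \ref{sec:proof}. Convergence of minimizers is deduced afterwards, in Section \ref{sec:min}.

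The closest precedent for our approach is the $\Gamma$-convergence argument of \cite{JT} for one copy, which also avoids optimality conditions. Our matrix $D$ corresponds to their function $\phi$. The thin final layer in our upper bound is an idea used in \cite{CS,JT,AZ}. The parametrization $\sigma=\tau Q^{1/2}$, which separates off the volume term $\frac12\log|Q|$, is used in \cite{HBC}.

We now define the model. Fix $m\ge1$ and let $S_N\subset\R^N$ be the sphere of radius $\sqrt N$, with $N>m$. A configuration $\sigma\in S_N^m$ is an $N\times m$ matrix with columns $\sigma(j)$, and its self-overlap is $R(\sigma)=\sigma^T\sigma/N$. Let $\vec h\in\R^m$, and let $\vec\beta_p\in\R^m$, $p\ge2$, vanish for odd $p$ and satisfy $\sum_p2^p\|\vec\beta_p\|^2<\infty$. With i.i.d.\ standard Gaussians $g_{i_1,\dots,i_p}$, put
\[
H_N(\sigma)=\sum_{j=1}^m\bigg(\sum_{p\ge2}\frac{\vec\beta_p(j)}{N^{(p-1)/2}}\sum_{i_1,\dots,i_p}g_{i_1,\dots,i_p}\sigma_{i_1}(j)\cdots\sigma_{i_p}(j)+\vec h(j)\sum_{i}\sigma_i(j)\bigg).
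\]
The external field is thus part of $H_N$.

For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius product and norm, $|\cdot|$ is the determinant, and $\odot$ is the entrywise product. Inequalities refer to the positive semidefinite order. Let $\M$ be the compact set of $m\times m$ matrices $Q\ge0$ with unit diagonal. Set $\xi_{jk}(q)=\sum_p\vec\beta_p(j)\vec\beta_p(k)q^p$, define $\xi'(X)$ and $\xi''(X)$ entrywise, and write
\[
e(X)=\sum_{j,k}\xi_{jk}(X_{jk})+\ip{\vec h\vec h^T}{X},\qquad
\Gamma(X)=\nabla e(X)=\xi'(X)+\vec h\vec h^T .
\]
Both maps are Lipschitz on matrices with entries in $[-1,1]$. By the Schur product theorem, $0\le X\le Y$ implies $0\le\Gamma(X)\le\Gamma(Y)$. The letter $K$ stands for constants that depend only on $m$, $(\vec\beta_p)$ and $\vec h$.

For $Q\in\M$, let $\mathcal Q_N^\epsilon=\{\sigma:\|R(\sigma)-Q\|_\infty\le\epsilon\}$ and
\[
F_N^{\epsilon,Q}(\beta)=\frac1N\E\log\int_{\mathcal Q_N^\epsilon}\exp(\beta H_N(\sigma))\,d\sigma ,
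\]
where $d\sigma$ is the uniform probability measure on $S_N^m$.

A \emph{path to $Q$} is a Lipschitz nondecreasing map $\Phi$ from $[0,m]$ to symmetric matrices, with $\Phi(0)=0$ and $\Phi(m)=Q$. A \emph{pair for $Q$} consists of such a path and the distribution function $x$ of a probability measure $\mu$ on $[0,m]$, subject to $\Phi(t_x)<Q$, where $t_x=\max\operatorname{supp}\mu$. Pairs exist only when $Q>0$. With $\hat\Phi(t)=\int_t^mx\Phi'$, the Crisanti--Sommers functional is given by
\begin{equation}\label{eq:CS}
2\C_{\beta,Q}(x,\Phi)=\beta^2\int_0^mx\ip{\Gamma(\Phi)}{\Phi'}+\int_0^{t_x}\ip{\hat\Phi^{-1}}{\Phi'}+\log|Q-\Phi(t_x)| .
\end{equation}
Integrals are with respect to $dt$ unless indicated otherwise. The next theorem is the only result on spin glasses that our proofs use.

\begin{theorem}[Ko {\cite[Theorem 3]{Ko2}}]\label{thm:Ko}
For $\beta>0$ and positive definite $Q\in\M$,
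\[
F_\beta(Q):=\lim_{\epsilon\to0}\lim_{N\to\infty}F_N^{\epsilon,Q}(\beta)=\inf\C_{\beta,Q}(x,\Phi),
\]
where the infimum is over pairs for $Q$. The inner limit may be read as either $\limsup$ or $\liminf$.
\end{theorem}

\begin{remark}[Parametrization]\label{rem:param}
Ko also requires $x(0)=0$ and $\tr\Phi(t)=t$. Neither condition affects the infimum. For the first, set $x$ to zero on $[0,\delta)$ and let $\delta\to0$. For the second, a nondecreasing path is constant wherever its trace is, so it can be reparametrized by its trace, after which it is $1$-Lipschitz. The integrals in \eqref{eq:CS}, and in \eqref{eq:C} below, are line integrals and do not change. For the same reason we may define trial paths on any compact interval.
\end{remark}

\section{The variational formula at zero temperature}

\subsection{The ground state energy and the main theorem}\label{sec:statement}

We study the almost sure limits
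\[
GSE(Q)=\lim_{\epsilon\to0}\lim_{N\to\infty}\max_{\mathcal Q_N^\epsilon}\frac{H_N}N,\qquad
GSE=\lim_{N\to\infty}\max_{S_N^m}\frac{H_N}N .
\]
Let $\Kb(Q)$ be the set of triples $T=(L,\alpha,\Phi)$ in which $\Phi$ is a path to $Q$, the function $\alpha:[0,m)\to[0,\infty)$ is nondecreasing and right-continuous, $\alpha\Phi'$ is integrable, and $L>\int_0^m\alpha\Phi'$. To a triple we attach
\[
D(t)=L-\int_0^t\alpha\Phi',\qquad\Omega=D(m)>0 .
\]
The functional of \cite{AZ} is given by
\begin{align}
2\C(T)&=\ip{\Gamma(Q)}{L}+\int_0^m\ip{D^{-1}-\xi''(\Phi)\odot(L-D)}{\Phi'}\label{eq:C}\\
&=\ip{\Gamma(Q)}{\Omega}+\int_0^m\alpha\ip{\Gamma(\Phi)}{\Phi'}+\int_0^m\ip{D^{-1}}{\Phi'} .\label{eq:C2}
\end{align}
The second line is an integration by parts, and its three terms are nonnegative. Put
\[
V(Q)=\inf_{\Kb(Q)}\C .
\]
The class $\K(Q)\subset\Kb(Q)$ of \cite{AZ} has three more requirements: $\alpha$ is constant near $m$, the path $\Phi$ is $C^1$ with Lipschitz derivative, and $\tr\Phi(t)=t$ on the support of $d\alpha$.

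Call a pair \emph{normalized} if $\tr\Phi(t)=t$ on $\operatorname{supp}\mu$. Both conventions for paths in \cite{AZ} have this property. Finally, let $Q_\beta$ be a maximizer of $F_\beta$ (we will see that one exists), and let $Q_\infty\in\M$ be any limit point of $Q_\beta$ as $\beta\to\infty$.

\begin{theorem}\label{thm:main}
The following hold for every even model as above and every external field.
\begin{enumerate}
\item[(i)] For every $Q\in\M$, the limit $GSE(Q)$ exists and
\[
GSE(Q)=\inf_{\K(Q)}\C=V(Q).
\]
\item[(ii)] The limit $GSE$ exists and
\[
GSE=\max_{Q\in\M}V(Q)=\inf_{\K(Q_\infty)}\C .
\]
\item[(iii)] Let $Q\in\M$ satisfy $Q>0$ and $\Gamma(Q)>0$. Let $\beta_n\to\infty$, and let $(x_n,\Phi_n)$ be normalized pairs for $Q$ with a common Lipschitz bound on the paths (automatic in the trace parametrization). Suppose they minimize $\C_{\beta_n,Q}$, exactly or up to $o(\beta_n)$. Then, along a subsequence,
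\begin{align*}
\beta_nx_n&\to\alpha_0\ \text{ vaguely on }[0,m), & \Phi_n&\to\Phi_0\ \text{ uniformly},\\
\int_0^m\beta_nx_n\Phi_n'&\to L_0, & \Phi_n'&\to\Phi_0'\ \text{ weak-$*$ in }L^\infty ,
\end{align*}
and $(L_0,\alpha_0,\Phi_0)$ minimizes $\C$ on $\Kb(Q)$. In particular $L_0>\int_0^m\alpha_0\Phi_0'$.
\end{enumerate}
\end{theorem}

Vague convergence means convergence at each continuity point of $\alpha_0$.

\begin{remark}[Comparison with \cite{AZ}]
Parts (i) and (ii) are the two formulas of \cite[Theorem 6]{AZ}. Part (iii) at $Q=Q_\infty$ is its assertion about minimizers, with the following qualifications.

As in the proof in \cite{AZ}, limits are taken along subsequences, and we do not claim uniqueness. The minimizer must be sought in $\Kb(Q)$, because even for $m=1$ the optimal $\alpha$ need not be constant near the endpoint \cite[Example 1.17]{JT}.

The two positivity conditions are not stated in \cite{AZ}, but they only exclude cases in which the objects involved do not exist. If $Q$ is singular, there are no pairs. If $Q>0$ and $\Gamma(Q)$ is singular, then $\C$ has no minimizer (Remark \ref{rem:nomin}). Also, $Q\ge cI$ gives $\Gamma(Q)\ge\xi'(cI)$, so the second condition follows from the first when no $\xi_{jj}$ vanishes identically.

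Finally, \cite{AZ} asserts that $\Phi_n'\to\Phi_0'$ uniformly. We do not prove this, because it is false.
\end{remark}

\subsection{Example: two independent copies}

\begin{proposition}\label{prop:ex}
Let $m=2$, $s=1/60$, and
\begin{equation}\label{eq:ex}
\xi_{11}(q)=q^4,\qquad\xi_{22}(q)=sq^6,\qquad\xi_{12}=0,\qquad\vec h=(0,\sqrt{1-6s}).
\end{equation}
Then one may take $Q_\beta=Q_\infty=I$, and $\Gamma(I)>0$. For any $\beta_n\to\infty$ and any normalized minimizers $(x_n,\Phi_n)$ of $\C_{\beta_n,I}$, the derivatives $\Phi_n'$ fail to converge in $L^\infty$.
\end{proposition}

The proof is at the end of Section \ref{sec:min}. Theorem \ref{thm:main} does not depend on it.

\subsection{Proof of Theorem \ref{thm:main}(i) and (ii)}\label{sec:proof}

For $Q>0$ we remove the volume of the constraint and rescale:
\[
\Cn_{\beta,Q}=\frac1\beta\Big(\C_{\beta,Q}-\frac12\log|Q|\Big),\qquad
f_\beta(Q)=\inf\Cn_{\beta,Q}=\frac1\beta\Big(F_\beta(Q)-\frac12\log|Q|\Big).
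\]
The metric $d(P,Q)=\|P^{1/2}-Q^{1/2}\|$ induces the usual topology on $\M$. Our first lemma is the familiar net argument comparing a maximum with a free energy.

\begin{lemma}\label{lem:G}
Almost surely, $G_N(Q):=N^{-1}\max_{R(\sigma)=Q}H_N(\sigma)$ converges uniformly on $\M$ to a deterministic continuous function $G$. For $Q>0$ and $\beta\ge2$,
\begin{equation}\label{eq:Gf}
0\le G(Q)-f_\beta(Q)\le K\frac{\log\beta}\beta .
\end{equation}
\end{lemma}

\begin{proof}
Let $M_p$ be the maximum over unit vectors $u_1,\dots,u_p$ of the $p$-linear form with coefficients $g_{i_1,\dots,i_p}$. Compare this form with $\sum_iz_i\cdot u_i$, where the $z_i$ are independent standard Gaussian vectors. Since $1-\prod a_i\le\sum(1-a_i)$ for $a_i\in[-1,1]$, the Sudakov--Fernique inequality gives $\E M_p\le p\sqrt N$. By telescoping, $H_N$ is $\sqrt N\Lambda_N$-Lipschitz on $S_N^m$, where
\[
\Lambda_N=\sum_j\Big(|\vec h(j)|+N^{-1/2}\sum_pp\,|\vec\beta_p(j)|\,M_p\Big).
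\]
Thus $\E\Lambda_N\le K$. As a function of the disorder, $\Lambda_N$ is $KN^{-1/2}$-Lipschitz, so Gaussian concentration gives $\limsup_N\Lambda_N\le K$ almost surely.

Let $\mathcal T_N=\{\tau\in\R^{N\times m}:\tau^T\tau=NI\}$, with its $O(N)$-invariant probability measure $d\tau$. By polar decomposition, the configurations with self-overlap $P$ are the matrices $\tau P^{1/2}$ with $\tau\in\mathcal T_N$. Hence
\begin{equation}\label{eq:lip}
|G_N(P)-G_N(Q)|\le\Lambda_N\,d(P,Q).
\end{equation}
By the volume bound for nets, $\mathcal T_N$ is covered by at most $(1+2\beta\sqrt m)^{mN}$ balls of radius $\sqrt N/\beta$ with centers in $\mathcal T_N$. All such balls have the same measure. Restricting the integral below to the ball around a maximizer gives, for $\beta\ge2$,
\[
\beta G_N(P)-\sqrt m\,\Lambda_N-K\log\beta\le\frac1N\log\int\exp\big(\beta H_N(\tau P^{1/2})\big)\,d\tau\le\beta G_N(P).
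\]
By rotation invariance, the law of $\sigma$ given $R(\sigma)=P$ is that of $\tau P^{1/2}$. Averaging the integral over $\|P-Q\|_\infty\le\epsilon$ and using \eqref{eq:lip}, we get
\[
-K\log\beta-\beta\omega(\epsilon)\le F_N^{\epsilon,Q}(\beta)-F_N^{\epsilon,Q}(0)-\beta\,\E G_N(Q)\le\beta\omega(\epsilon),
\]
where $\omega(\epsilon)$ is independent of $N$ and tends to $0$ with $\epsilon$.

The matrix $R(\sigma)$ has the classical density proportional to $|P|^{(N-m-1)/2}$ on $\M$ (see e.g.\ \cite[Lemma 6.2]{HBC}), and $\max_\M|P|=1$. So for $Q>0$, the term $F_N^{\epsilon,Q}(0)$ tends to $\frac12\log|Q|$ as $N\to\infty$ and then $\epsilon\to0$. Theorem \ref{thm:Ko} now gives
\[
\limsup_N\E G_N(Q)-K\frac{\log\beta}\beta\le f_\beta(Q)\le\liminf_N\E G_N(Q).
\]
Letting $\beta\to\infty$ shows that $G(Q)=\lim_N\E G_N(Q)$ exists, and \eqref{eq:Gf} follows. By Gaussian concentration, $G_N\to G$ almost surely on a countable dense set of positive definite $Q$. By \eqref{eq:lip}, the convergence is uniform on $\M$ and the limit is continuous.
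\end{proof}

Next we check that the extra conditions in $\K(Q)$ cost nothing. A similar interpolation is used in \cite{AZ}.

\begin{lemma}\label{lem:class}
For every $Q\in\M$, $\inf_{\K(Q)}\C=V(Q)$.
\end{lemma}

\begin{proof}
Take a triple in $\Kb(Q)$, parametrized by trace. Keep $\Omega$ and $\Phi$ fixed, and replace $\alpha$ by $\min(k,2^{-k}\lfloor2^k\alpha\rfloor)$. By dominated convergence, \eqref{eq:C2} tends to its original value as $k\to\infty$. So we may assume that $\alpha=a_i$ on $[t_i,t_{i+1})$ for a finite partition of $[0,m]$.

The contributions of this interval to the two integrals in \eqref{eq:C2} are
\[
a_i\big(e(\Phi(t_{i+1}))-e(\Phi(t_i))\big)\qquad\text{and}\qquad\frac1{a_i}\log\frac{|D(t_i)|}{|D(t_{i+1})|},
\]
the second being replaced by $\ip{D(t_i)^{-1}}{\Phi(t_{i+1})-\Phi(t_i)}$ if $a_i=0$. These depend on $\Phi$ only through its values at the partition points. Joining consecutive values by segments, traversed with the profile $3u^2-2u^3$ for $u\in[0,1]$, gives a triple in $\K(Q)$ with the same value.
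\end{proof}

The main step is the next lemma, which turns any pair into a triple. We will use the following case of Fubini's theorem, valid for Lipschitz $\varphi$:
\begin{equation}\label{eq:fub}
\int_0^mx\varphi'=\int\big(\varphi(m)-\varphi(t)\big)\,\mu(dt).
\end{equation}

\begin{lemma}\label{lem:key}
Let $P,Q\in\M$ with $P>0$, let $(x,\Phi)$ be a pair for $P$, and let $\beta\ge2$. Put $A=Q^{1/2}P^{-1/2}$. Let $T\in\Kb(Q)$ be the triple with path $\Psi=A\Phi A^T$, with $\alpha=\beta x$, and with $\Omega=I/\beta$. Then
\[
\Big(1-\frac1\beta\Big)\C(T)\le\Cn_{\beta,P}(x,\Phi)+K\Big(\frac{\log\beta}\beta+\beta\,d(P,Q)\Big).
\]
\end{lemma}

\begin{proof}
We compare both functionals with $\beta E+J/\beta$, where
\[
E=\int_0^mx\,(e\circ\Phi)'\ge0,\qquad J=\int_0^{t_x}(1-x)\ip{\hat\Phi^{-1}}{\Phi'}\ge0 .
\]

\emph{The pair.} Let $B=P^{1/2}\hat\Phi(0)^{-1}P^{1/2}$. We have $(\log|\hat\Phi|)'=-x\ip{\hat\Phi^{-1}}{\Phi'}$ on $[0,t_x]$ and $\hat\Phi(t_x)=P-\Phi(t_x)$. So \eqref{eq:CS} becomes
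\[
2\Cn_{\beta,P}(x,\Phi)=\beta E+\frac{J-\log|B|}\beta .
\]
Since $\hat\Phi(t)\le\hat\Phi(0)$,
\[
J\ge\ip{\hat\Phi(0)^{-1}}{P-\hat\Phi(0)}=\tr B-m .
\]
Applying $\log b\le b/\beta-1+\log\beta$ to the eigenvalues of $B$ gives $\log|B|\le J/\beta+m\log\beta$. Therefore
\begin{equation}\label{eq:pair}
2\Cn_{\beta,P}(x,\Phi)\ge\Big(1-\frac1\beta\Big)\Big(\beta E+\frac J\beta\Big)-\frac{m\log\beta}\beta .
\end{equation}

\emph{The triple.} We bound the three terms of \eqref{eq:C2}. The first equals $\tr\Gamma(Q)/\beta$.

For the second, write $\Phi=P^{1/2}UP^{1/2}$ with $0\le U\le I$. Then $\Psi=Q^{1/2}UQ^{1/2}$, so $\|\Psi-\Phi\|\le Kd(P,Q)$. By \eqref{eq:fub},
\[
\int_0^m\beta x\,(e\circ\Psi)'\le\beta E+K\beta\,d(P,Q).
\]

For the third, note that $D=\beta A\hat\Phi A^T+I/\beta$. Every matrix $Y$ satisfies $Y^T(YY^T+I/\beta)^{-1}Y\le I$. Taking $Y=A(\beta\hat\Phi)^{1/2}$ gives $A^TD^{-1}A\le(\beta\hat\Phi)^{-1}$ on $[0,t_x]$. Split the integrand according to $1=(1-x)+x$, and use $D'=-\beta x\Psi'$:
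\[
\int_0^m\ip{D^{-1}}{\Psi'}=\int_0^{t_x}(1-x)\ip{A^TD^{-1}A}{\Phi'}+\frac1\beta\log\frac{|D(0)|}{|D(m)|}\le\frac J\beta+\frac{\log|I+\beta^2Q|}\beta .
\]
Altogether,
\[
2\C(T)\le\beta E+\frac J\beta+K\Big(\frac{\log\beta}\beta+\beta\,d(P,Q)\Big).
\]
Multiply by $1-1/\beta$ and apply \eqref{eq:pair}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
By Lemma \ref{lem:G}, $GSE(Q)$ exists and equals $G(Q)$. By Lemma \ref{lem:class}, it remains to show that $V(Q)\le G(Q)\le\inf_{\K(Q)}\C$.

\emph{Lower bound.} Let $P=(1-\beta^{-4})Q+\beta^{-4}I\in\M$. This matrix is positive definite and commutes with $Q$, and comparing eigenvalues gives $d(P,Q)\le K\beta^{-2}$. Take the infimum over pairs in Lemma \ref{lem:key} and use \eqref{eq:Gf}:
\[
\Big(1-\frac1\beta\Big)V(Q)\le f_\beta(P)+K\frac{\log\beta}\beta\le G(P)+K\frac{\log\beta}\beta .
\]
Letting $\beta\to\infty$ gives $V(Q)\le G(Q)$.

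\emph{Upper bound.} Fix $T=(L,\alpha,\Phi)\in\K(Q)$ and $\beta>\max(2,\sup\alpha)$. Prolong the path by
\[
\Phi(m+u)=Q+u\Omega/\beta,\qquad0\le u\le1 .
\]
Set $x=\alpha/\beta$ on $[0,m)$ and $x=1$ on $[m,m+1]$. Let $A$ be the diagonal matrix with entries $(1+\Omega_{jj}/\beta)^{-1/2}$, so that $P=A(Q+\Omega/\beta)A$ is a positive definite element of $\M$. Then $(x,A\Phi A)$ is a pair for $P$ on $[0,m+1]$ (see Remark \ref{rem:param}), with $t_x=m$. For $t\le m$ we have $\int_t^{m+1}xA\Phi'A=AD(t)A/\beta$. Substitute this in \eqref{eq:CS}, and bound $\Gamma$ by $\Gamma(P)$ on the added segment:
\[
2f_\beta(P)\le\ip{\Gamma(P)}{A\Omega A}+\int_0^m\alpha\ip{\Gamma(A\Phi A)}{A\Phi'A}+\int_0^m\ip{D^{-1}}{\Phi'}+\frac1\beta\log\frac{|\Omega|}{|\beta Q+\Omega|}.
\]
The last term is nonpositive. As $\beta\to\infty$ we have $A\to I$ and $P\to Q$, so the sum of the other three tends to \eqref{eq:C2}. The left side tends to $2G(Q)$ by Lemma \ref{lem:G}. Hence $G(Q)\le\C(T)$.
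\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Lemma \ref{lem:G} gives $GSE=\max_\M G$. If $\|P-Q\|_\infty\le\epsilon$, then $F_N^{\epsilon,P}\le F_N^{2\epsilon,Q}$, so $F_\beta$ is upper semicontinuous. By \eqref{eq:Gf}, $F_\beta(Q)\to-\infty$ as $|Q|\to0$. Thus $Q_\beta$ exists. Since $|Q_\beta|\le1$, for every $Q>0$ we have
\[
G(Q_\beta)\ge f_\beta(Q_\beta)\ge\frac{F_\beta(Q_\beta)}\beta\ge\frac{F_\beta(Q)}\beta\longrightarrow G(Q)\qquad(\beta\to\infty).
\]
By continuity $Q_\infty$ maximizes $G$, and (ii) follows from (i).
\end{proof}

\section{Minimizers of the functional at zero temperature}\label{sec:min}

Lemma \ref{lem:key} turns positive temperature minimizers into a minimizing sequence for $\C$. Part (iii) is then a compactness argument, in which the one delicate point is that $\Omega$ must stay positive definite in the limit. We obtain this from a single competitor.

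\begin{lemma}\label{lem:gap}
For every $T\in\Kb(Q)$ and $s>0$,
\[
\int_0^m\frac\alpha{1+s\alpha}\ip{D^{-1}}{\Phi'}\le m+K(\tr L)^2+\frac2s\big(\C(T)-V(Q)\big).
\]
\end{lemma}

\begin{proof}
Let $w=1/(1+s\alpha)$, so that $1-w=s\alpha w$. The map
\[
\Psi(t)=Q-\int_t^mw\Phi'=\Phi(t)+s\int_t^m\alpha w\Phi'
\]
is nondecreasing, ends at $Q$, and satisfies $0\le\Psi-\Phi\le sL$. Extend it to $[-1,0]$ by a segment from $0$ to $\Psi(0)$. Let $\tilde\alpha=0$ on $[-1,0)$ and $\tilde\alpha=\alpha(1+s\alpha)$ on $[0,m)$. Then $\tilde\alpha$ is nondecreasing, and $\tilde\alpha\Psi'=\alpha\Phi'$ on $[0,m]$. So $(L,\tilde\alpha,\Psi)$ is a triple for $Q$, whose matrix $D$ is unchanged on $[0,m]$ and equals $L$ on $[-1,0]$. Its value is at least $V(Q)$, and \eqref{eq:C2} gives
\[
2V(Q)-2\C(T)\le\int_0^m\alpha\ip{\Gamma(\Psi)-\Gamma(\Phi)}{\Phi'}+\ip{L^{-1}}{\Psi(0)}-s\int_0^m\alpha w\ip{D^{-1}}{\Phi'} .
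\]
The first term on the right is at most $Ks(\tr L)^2$, and the second is at most $sm$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Put $\alpha_n=\beta_nx_n$, $L_n=I/\beta_n+\int_0^m\alpha_n\Phi_n'$ and $T_n=(L_n,\alpha_n,\Phi_n)$. By Lemma \ref{lem:key} with $P=Q$, together with \eqref{eq:Gf} and part (i), we have $\C(T_n)\to V(Q)$.

\emph{Compactness.} The matrices $\Gamma(Q)$ and $\int_0^1\Gamma(uQ)\,du$ are sums of the same positive semidefinite terms, with different positive weights. So the latter is at least $cI$ for some $c>0$. For $0\le X\le Q$ and $u\in[0,1]$ we have $X+u(Q-X)\ge uQ$, and hence
\[
e(Q)-e(X)=\int_0^1\ip{\Gamma(X+u(Q-X))}{Q-X}\,du\ge c\tr(Q-X).
\]
By \eqref{eq:fub} and the normalization of the pairs,
\begin{equation}\label{eq:mass}
\int_0^m\alpha_n=\int_0^m\alpha_n\tr\Phi_n'\le\frac1c\int_0^m\alpha_n(e\circ\Phi_n)'\le\frac2c\,\C(T_n).
\end{equation}
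Thus $L_n$ and $(m-t)\alpha_n(t)$ are uniformly bounded. The theorems of Helly and Arzel\`a--Ascoli give a subsequence along which $L_n$, $\alpha_n$ and $\Phi_n$ converge as stated. The Lipschitz bound then gives weak-$*$ convergence of $\Phi_n'$. By Fatou's lemma $\alpha_0$ is integrable, and by bounded convergence $\alpha_n\to\alpha_0$ in $L^1[0,t]$ for each $t<m$. Consequently
\[
D_n(t)\to D_0(t):=L_0-\int_0^t\alpha_0\Phi_0'\qquad(t<m),
\]
and $\Omega_0:=D_0(m)\ge0$. Moreover, $D_n\le L_n$ gives $\ip{L_n^{-1}}Q\le2\C(T_n)$, so $L_0>0$.

\emph{The value of the limit.} For $\delta\in(0,1]$, let $T^\delta=(L_0+\delta I,\alpha_0,\Phi_0)\in\Kb(Q)$. For the triple $(L_n+\delta I,\alpha_n,\Phi_n)$, the matrix paired with $\Phi_n'$ in \eqref{eq:C} is uniformly bounded and converges pointwise on $[0,m)$, hence in $L^1$. Therefore
\begin{equation}\label{eq:delta}
\C(T^\delta)=\lim_n\C(L_n+\delta I,\alpha_n,\Phi_n)\le V(Q)+\frac\delta2\tr\Gamma(Q).
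\end{equation}

\emph{Nondegeneracy.} Apply Lemma \ref{lem:gap} to $T^\delta$ with $s=\sqrt\delta$. For $0<\delta\le\rho\le1$ it gives
\[
\int_0^m\frac{\alpha_0}{1+\sqrt\delta\,\alpha_0}\ip{(D_0+\rho I)^{-1}}{\Phi_0'}\le K_0 ,
\]
with $K_0$ independent of $\delta$ and $\rho$. As $\delta\to0$, the left side increases to $\log|L_0+\rho I|-\log|\Omega_0+\rho I|$. Letting $\rho\to0$, we find $|\Omega_0|\ge\exp(-K_0)|L_0|>0$. So $(L_0,\alpha_0,\Phi_0)\in\Kb(Q)$, and letting $\delta\to0$ in \eqref{eq:delta} shows that it is a minimizer.
\end{proof}

This completes the proof of Theorem \ref{thm:main}. The rest of the section shows that the condition on $\Gamma(Q)$ is necessary, and that the derivatives need not converge uniformly.

\begin{remark}\label{rem:nomin}
If $Q>0$ and $\Gamma(Q)v=0$ for some $v\ne0$, then $\C$ has no minimizer. Indeed, take any triple and put $u=D^{-1}v$. Replacing $L$ by $L+vv^T$ lowers \eqref{eq:C2} by $\int_0^mu^T\Phi'u/(1+v^Tu)$. If this vanishes, then $\Phi'u=0$ almost everywhere, so $u'=\alpha D^{-1}\Phi'u=0$. Then $u$ is a nonzero constant with $Qu=0$, which is impossible.
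\end{remark}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Consider the model \eqref{eq:ex} for all $s\in(0,1/30]$, and write $\C^s$ for its zero temperature functional. Here
\[
\Gamma(X)=\operatorname{diag}\big(4X_{11}^3,\gamma_s(X_{22})\big),\qquad\gamma_s(q)=1-6s(1-q^5),
\]
so $\Gamma(I)=\operatorname{diag}(4,1)$.

The two copies use different tensors and are therefore independent, and the law of the first is rotation invariant. So the overlap of their maximizers tends to zero in probability. By \eqref{eq:lip}, $V(I)=V_1+V_2$, where $V_j$ is the ground state energy of copy $j$ alone. The overlap of samples from the two Gibbs measures also tends to zero. Hence the set $\mathcal Q_N^\epsilon$ around $I$ carries a fraction of the unconstrained partition function that tends to $1$ in probability. By Gaussian concentration of the logarithms, $F_\beta(I)$ equals the unconstrained free energy, and we may take $Q_\beta=I$.

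We estimate $V_1$ and $V_2$ by Theorem \ref{thm:main}(i) with $m=1$ and $\Phi(t)=t$. The choice $\alpha=1$, $\Omega=1/4$ gives $V_1\le1+\frac12\log5<2$. Since $\gamma_s$ is convex, $\gamma_s(1)=1$ and $\gamma_s'(1)\le1$, we have $\gamma_s(t)\ge t$ on $[0,1]$. For the second copy, \eqref{eq:C2} is therefore at least
\[
\Omega+\int_0^1t\,\alpha(t)\,dt+\int_0^1\frac1D=\int_0^1\Big(D+\frac1D\Big)\ge2,
\]
and it equals $2$ at $\alpha=0$, $\Omega=1$. So $V_2=1$. It follows that $V(I)<3$ and that $V(I)$ does not depend on $s$.

Let $T=(L,\alpha,\Phi)$ be any minimizer of $\C^{1/60}$ on $\Kb(I)$. Then $\alpha\not\equiv0$, since otherwise
\[
2\C^{1/60}(T)=4L_{11}+L_{22}+\tr L^{-1}\ge4L_{11}+\frac1{L_{11}}+L_{22}+\frac1{L_{22}}\ge6 .
\]
So $\{\alpha>0\}$ is an interval with endpoints $t_*<2$ and $2$. Since $V(I)$ does not depend on $s$,
\[
0\le2\C^{1/30}(T)-2\C^{1/60}(T)=-\frac1{10}\int_0^2\alpha\,(1-\Phi_{22}^5)\,\Phi_{22}' .
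\]
This forces $\Phi_{22}=1$ on $[t_*,2]$.

Now suppose that $\Phi_n'$ converges in $L^\infty$. Then Theorem \ref{thm:main}(iii) applies. Pass to the subsequence it provides, and take $T$ above to be the limit. By \eqref{eq:mass}, $\alpha_n$ is bounded in $L^1[0,2]$, and it tends to $0$ in $L^1[0,t_*]$. Hence
\[
L_{22}=\lim_n\int_0^2\alpha_n(\Phi_n')_{22}=\lim_n\int_0^2\alpha_n\Phi_{22}'=\lim_n\int_0^{t_*}\alpha_n\Phi_{22}'=0,
\]
which contradicts $L>0$.
\end{proof}

\end{document}
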